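# Worst-case positive realizations for given poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum dimension $N$ of a positive Markov realization depends only on the poles, so it bounds the minimal positive realization dimension of every externally positive system with those poles. We ask whether it is the best bound of this kind. For third-order systems with poles $1$ and $e^{(-\kappa\pm\mathrm i)\theta}$, where $\kappa>0$ is fixed and $\theta\to0$, it is the best bound for reachable, observable or cone-generated realizations. For unrestricted positive realizations of the same systems, the best bound lies between $N^{4/7-o(1)}$ and $N^{2/3+o(1)}$. The exact exponent is left open.

## I. Introduction

A discrete-time linear system is positive when its state-space matrices have no negative entries. Such models describe quantities like concentrations, populations and charges. The existence of a positive realization of a given transfer function is well understood through invariant cones [2], [3]. Its least dimension $N^\star$ is much harder to find. It can exceed the order of the system, and the associated decision problem is complete for the existential theory of the reals [4].

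The general constructions in [5]–[7] bound $N^\star$ using both poles and residues. Taghavian and Sjölund [1] minimize the dimension over realizations in Markov form by linear programming. The numerator does not enter their program, so the resulting dimension $N$ serves all externally positive systems with the given poles at once. They show that $N^\star=N$ for third-order systems whose complex poles have angles that are rational multiples of $\pi$ and modulus close enough to one.

This suggests a question: *is the Markov dimension the best bound that uses only the poles?* Equivalently, if $W$ is the largest value of $N^\star$ over all externally positive numerators, is $W=N$?

We show that the answer is negative by a power of $N$, already in order three. For the poles $1$ and $e^{(-\kappa\pm\mathrm i)\theta}$, with $\kappa>0$ fixed and $\theta\to0$, we prove
$$N^{4/7-o(1)}\le W\le N^{2/3+o(1)}.$$
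The saving needs both unreachable and unobservable modes. If either kind is forbidden, the worst case is exactly $N$.

The worst impulse response for these poles vanishes at times $N-2$ and $N-1$, so the closest earlier results concern late zeros. Benvenuti and Farina [8] obtained a dimension linear in the position of the zeros for a family with three fixed real poles. Nagy and Matolcsi [9] proved a general lower bound of square-root order. Czaja, Jaming and Matolcsi [6] sought a linear bound and proved one for cone-generated realizations with positive real poles. Our upper bound shows that no linear bound holds for all third-order systems. Our lower bound improves the exponent $1/2$ of [9] for the present family, with no restriction on the realization.

Section II defines the problem, and Section III reduces the third-order case to one impulse response. Sections IV and V prove the upper and lower bounds. Section VI concludes.

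## Notation

The shift of a sequence is $(Sh)_k=h_{k+1}$. The distance from $x\in\mathbb R$ to $\mathbb Z$ is $\langle x\rangle$, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. Matrix inequalities hold entrywise. The symbol $\mathbf 1_{m\nmid j}$ is $0$ if $m$ divides $j$ and $1$ otherwise. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if $f$ equals $g$ times a factor between two positive constants. Constants may depend on the fixed parameters $\kappa,\epsilon,J,\alpha$, but not on $\theta$.

## II. Preliminaries

A positive realization of $h=(h_k)_{k\ge0}$ is a triple $A,B,C\geq0$ with $h_k=CA^kB$. Its least dimension is $N^\star(h)$. We use the following standard facts about non-negative sequences.

- **(P1)** $N^\star(h)\le d$ if and only if $h$ lies in a shift-invariant cone generated by $d$ non-negative sequences. Hence $N^\star(Sh)\le N^\star(h)\le N^\star(Sh)+1$.
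- **(P2)** $N^\star$ is subadditive under sums and convolutions, and submultiplicative under termwise products.
- **(P3)** A sequence of period $m$ has $N^\star\le m$.
- **(P4)** If $h_{j+mk}=C_jA^kB$ for $0\le j<m$, with $A,B,C_j\ge0$ of dimension $d$, then $N^\star(h)\le md$. To see this, arrange $m$ blocks in a cycle with one link $A$ and $m-1$ identity links.

Walks refer to the directed graph of $A$. An *input–output walk* runs from the support of $B$ to that of $C$. One of length $k$ exists exactly when $h_k>0$.

**Lemma 1.** *Suppose $h_M=0$, and a state of a $d$-dimensional positive realization of $h$ lies on a closed walk of length $q\le M/(2d)$. Then no input–output walk through this state has length congruent to $M$ modulo $q$.*

*Proof.* A walk with at least $dq$ steps repeats a pair (state, time modulo $q$), and the part between the repetitions can be deleted. So the parts before and after the given state can each be shortened to fewer than $dq$ steps, preserving their lengths modulo $q$. Inserting copies of the closed walk would then give length $M$. ∎

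### A. Bounds that use only the poles

Let $a(z)$ be a monic real polynomial. Let $\mathcal C(a)$ be the cone of non-negative impulse responses of strictly proper transfer functions with denominator $a$, cancellations being allowed. Define
$$W=\sup_{h\in\mathcal C(a)}N^\star(h).$$
The *Markov dimension* $N$ is the least degree of a monic multiple of $a$ whose other coefficients are all non-positive. The companion matrix of that multiple realizes every $h\in\mathcal C(a)$ positively [1], so $W\le N$.

**Assumption 1.** The polynomial $a$ has a simple root at $1$. Its other roots lie in the open unit disc and are not all zero, and $N<\infty$.

Then $N$ is the least integer with $z^N\in\operatorname{conv}(1,z,\dots,z^{N-1})$ in $\mathbb R[z]/(a)$. The square-root bound of [9] gives a first comparison, which we derive from Lemma 1.

**Proposition 1.** *Under Assumption 1, $\sqrt{(N-1)/2}\le W\le N$.*

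*Proof.* By minimality, $z^{N-1}$ is a vertex of the above polytope. Choose a linear functional that vanishes at this vertex and is positive on the rest of the polytope, and let $h_k$ be its value at $z^k$. The limit of $z^k$ differs from $z^{N-1}$, because $a\nmid z^{N-1}(z-1)$. Hence $h_k>0$ for all large $k$.

In a $d$-dimensional positive realization, take a long input–output walk whose length is congruent to $N-1$ modulo $d!$. It contains a cycle of length at most $d$, so Lemma 1 gives $2d^2>N-1$. ∎

## III. Third-order systems

From now on $\kappa>0$ is fixed, $\theta>0$ is sufficiently small, and
$$a(z)=(z-1)(z-\lambda)(z-\bar\lambda),\qquad \lambda=e^{(-\kappa+\mathrm i)\theta}.\tag{1}$$
Let
$$u(x)=\int_0^xe^{-\kappa y}\sin(y-x_1)\,dy,$$
with $x_1\in(0,\theta)$ chosen so that $u(\theta)=0$. This is a constant plus a damped sinusoid. As $\theta\to0$, its coefficients tend to those of
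$$\frac{1-e^{-\kappa x}(\cos x+\kappa\sin x)}{1+\kappa^2}.$$
The only zeros of this limit on $[-2\pi,\infty)$ are a double zero at $0$ and a simple zero $-x_0\in(-2\pi,-\pi)$. Therefore $u$ has a zero $-x_*\to-x_0$, and
$$u(x)\asymp\frac{(x+x_*)\,x\,(x-\theta)}{1+|x|^3},\qquad x\ge-2\pi.\tag{2}$$
Put
$$M=\lceil x_*/\theta\rceil-1,\qquad \hat h_k=u((k-M)\theta).$$
Then $\hat h=(\hat h_k)_{k\ge0}$ belongs to $\mathcal C(a)$ and vanishes exactly at $M$ and $M+1$. Also $\hat h_{-1}\le0$.

Call a positive realization *cone-generated* if all its free responses $k\mapsto[CA^k]_v$ belong to $\mathcal C(a)$. This covers the realizations obtained from invariant polyhedral cones in a minimal state space [3], [6].

**Proposition 2.** *For (1) and small $\theta$, we have $N=M+2\asymp1/\theta$ and*
$$N^\star(\hat h)\le W\le N^\star(\hat h)+1.$$
*Every positive realization of $\hat h$ that is cone-generated, reachable or observable has dimension at least $N$.*

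*Proof.* Elements of $\mathcal C(a)$ correspond to real affine functions on $\mathbb C$ that are non-negative at all points $\lambda^k$. For $0\le i\le M$, the sequence $S^i\hat h$ vanishes exactly at $M-i$ and $M+1-i$. The nonzero sequence
$$\check h_k=\hat h_0\hat h_{k-1}-\hat h_{-1}\hat h_k$$
is non-negative and vanishes at $0$ and $M+1$.

Thus the sides of the closed polygon $1,\lambda,\dots,\lambda^{M+1}$ lie on distinct supporting lines of $\operatorname{conv}\{\lambda^k\}$, and they form its whole boundary. It follows that $N=M+2$ and that these $M+2$ sequences span the extreme rays of $\mathcal C(a)$.

We have $S\check h=\hat h_0\hat h-\hat h_{-1}S\hat h$. So adjoining $\check h$ to a shift-invariant cone containing $\hat h$ gives one containing $\mathcal C(a)$. The bound on $W$ follows from (P1).

The free responses of a cone-generated realization generate every shift of $\hat h$. They therefore include multiples of the $M+1$ extreme sequences $S^i\hat h$. Among these, only $S^M\hat h$ vanishes at $0$, and it also vanishes at $1$. Since $S^{M+1}\hat h$ vanishes at $0$ but not at $1$, one more state is needed.

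In a reachable realization, the free responses are linear combinations of shifts of $\hat h$, so it is cone-generated. An observable realization becomes reachable on transposition. ∎

## IV. Realizations below the Markov dimension

We split $\hat h$ into non-negative pieces that vary on different time scales. Lemma 1 shows the main difficulty: a piece realized with short cycles must vanish on a whole residue class. We meet this requirement by splitting each piece between two coprime periods.

### A. Slowly varying exponential sums

Fix $\alpha\in\mathbb N$ and let $b$ be a large integer. A real function
$$F(\tau,x)=c_0+\sum_{\nu=1}^{\nu_0}\operatorname{Re}\big(c_\nu e^{s_\nu\tau+2\pi\mathrm ik_\nu x}\big),\qquad \tau\ge0,\ x\in\mathbb R,$$
with $k_\nu\in\mathbb Z$, is *admissible* if:

- **(a)** $1\le\nu_0\le b$, $|s_\nu|\le b$, $2\pi|k_\nu|\le b$, $\operatorname{Re}s_\nu\le-1/\alpha$, and $\sum_{\nu\ge0}|c_\nu|\le b^\alpha$;
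- **(b)** $F\ge b^{-\alpha}$, and $\min(\tau,1)F(\tau',x')\le\alpha F(\tau,x)$ whenever $\tau'-\tau$ and $x'-x$ lie in $[0,1/b]$.

The next construction ends in the regular polygons of [10]. Combining cyclic blocks with a chain of first-order filters is familiar for phase-type distributions [11]. Here the chain also rotates the variable $x$.

**Lemma 2.** *Let $F$ be admissible, $b$ large in terms of $\alpha$, $R\in\mathbb N$ and $T\ge2R^2b^5$. Then $k\mapsto F(k/T,Rk/T)$ has a positive realization of dimension at most $Rb^{11}$. Its matrices $A,B$ do not depend on the coefficients $c_\nu$.*

*Proof.* Put $Q=Rb^5$ and $I=b^5\lceil\log^2b\rceil$. Let $\mathcal S$ translate $(\tau,x)$ by $(1/T,R/T)$, and let $\mathcal R$ translate it by $(0,1/Q)$. Define $\mathcal D$ by the convex combination
$$\mathcal S=\Big(1-\frac{b^5+QR}{T}\Big)\mathrm{Id}+\frac{b^5}{T}\mathcal D+\frac{QR}{T}\mathcal R.\tag{3}$$
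For complex $|s|,|\sigma|\le b^2$, the operator $\mathcal D$ multiplies $e^{s\tau+\sigma x}$ by
$$z=1+b^{-5}\big[T(e^{(s+R\sigma)/T}-1)-QR(e^{\sigma/Q}-1)\big]=e^{s/b^5}\big(1+O(b^{-6})\big).$$
For $1\le i\le I$ and $\tau=i/b^5$, this gives $z^ie^{-s\tau}-1=O(\tau/b)$. Cauchy's estimates for the Taylor coefficients of the left side yield
$$|\mathcal D^iF(0,x)-F(\tau,x)|\lesssim\frac{\tau}{b}\sum_{m,m'\ge0}b^{-2(m+m')}\big|\partial_\tau^m\partial_x^{m'}F(\tau,x)\big|.\tag{4}$$

By (a), the terms with $m+m'\ge2\alpha$ sum to $O(b^{-\alpha})$. Also by (a), on $[0,1]^2$ the function $(y,y')\mapsto F(\tau+y/b^2,x+y'/b^2)$ is within $O(b^{-\alpha})$ of its Taylor polynomial of degree $2\alpha-1$. By (b), this polynomial is $O(F(\tau,x)/\min(\tau,1))$ on the square. Its degree is fixed, so its coefficients obey the same bound. Thus (4) is $O(F(\tau,x)\log^2b/b)$, and
$$\mathcal D^iF(0,x)>0,\qquad 0\le i\le I,\ x\in\mathbb R.\tag{5}$$

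The constant term of $\mathcal D^IF$ is $c_0\ge b^{-\alpha}$. Its other coefficients satisfy $|c'_\nu|\le2b^\alpha e^{-\log^2b/\alpha}\le c_0/\nu_0$. With $\zeta=e^{2\pi\mathrm i/Q}$, the functions
$$F_{\nu,l}=c_0/\nu_0+\operatorname{Re}\big(c'_\nu\zeta^le^{s_\nu\tau+2\pi\mathrm ik_\nu x}\big),\qquad l\in\mathbb Z/Q\mathbb Z,$$
are therefore non-negative, and $\mathcal D^I\mathcal R^lF=\sum_\nu F_{\nu,lk_\nu}$.

Let $\Pi=\operatorname{conv}\{\zeta^l\}$ and $w=s_\nu+2\pi\mathrm iRk_\nu$. Since $|\operatorname{Im}w|/|\operatorname{Re}w|\le2\alpha Rb<\cot(\pi/Q)$, we have $1+w/(Tk)\in\Pi$ for large $k$. The polygon $\Pi$ is closed under multiplication, so $e^{w/T}\in\Pi$. Hence $\mathcal SF_{\nu,l}$ is a convex combination of the $F_{\nu,l'}$.

Together with (3), this shows that $\mathcal S$ acts by a non-negative matrix, independent of the $c_\nu$, on the family
$$\{\mathcal D^i\mathcal R^lF:0\le i<I\}\cup\{F_{\nu,l}\}.$$
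The family contains $F$ and has $Q(I+\nu_0)\le Rb^{11}$ members. Their values at $(0,0)$ are non-negative by (5) and form $C$. ∎

### B. Decomposition into time scales

Fix an integer $J\ge32$. Let $K$ be the least positive integer for which
$$p=K^J+1,\qquad q=K^{2J},\qquad P=pq$$
satisfy $P\ge4\pi/\theta$. Then $\theta P\to4\pi$ and $P\asymp N$.

We treat the even and odd samples of $\hat h$ separately. For $\iota\in\{0,1\}$, put $f(t)=u(2\theta Pt+\iota\theta)$, so that $f(j/P)=\hat h_{M+\iota+2j}$. This function vanishes at $0$, at one of $\pm1/(2P)$, and at a point $-t_0$ with $t_0\to x_0/(8\pi)\in(1/8,1/4)$.

Let $j_1=\lceil1-Pt_0\rceil$ and $t_1=j_1/P$. Restricting to $j\ge j_1$ omits at most one sample of each parity. By (P1), (P2) and (P4), it suffices to realize $(f(j/P))_{j\ge j_1}$.

Set $r=12J$, $l_0=J+30$, $\delta_l=K^{l-2J}$, and
$$\rho(t)=e^{-3t}(1-e^{t_1-t}),\qquad\gamma(t)=(1-e^{-t})^2,$$
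$$\Theta(y)=\min(1,y^2)\min(1,K|y|)^{2r}.$$

**Lemma 3.** *For $l_0\le l<2J$ there are trigonometric polynomials $f_l$ of period $\delta_l$ and degree at most $r+1$, with coefficients $O(\delta_l^2)$ and $f_l(0)=0$, such that:*

1. *$f_l(t)\asymp\operatorname{dist}(t,\delta_l\mathbb Z)^2$ whenever this distance is at least $1/P$;*
2. *$G_l(x):=(f_l-f_{l-1})(\delta_lx)\asymp\delta_l^2\Theta(\langle x\rangle)$ for $l>l_0$;*
3. *$g:=f-P^{-4}\gamma-\rho f_{2J-1}\asymp\min(1,t+t_0)\Theta(t)$ for $t\ge t_1$.*

*Proof.* Put $f_{2J}=(f-P^{-4}\gamma)/\rho$. Each of its derivatives is uniformly bounded on $|t|\le1/10$. Moreover,
$$f_{2J}(0)=0,\qquad \beta:=f_{2J}''(0)/2\asymp1,\qquad |f_{2J}'(0)|=(1+o(1))\frac{\beta}{2P}.$$
The functions $\sin^{2k}\pi y$ for $1\le k\le r$, and $\sin^{2k}\pi y\,\sin2\pi y$ for $0\le k\le r$, vanish at zero to the orders $1,\dots,2r+1$. So there is a unique combination $\pi_l$ of them such that $f_l(t)=\delta_l^2\pi_l(t/\delta_l)$ agrees with $f_{2J}$ at zero through order $2r+1$.

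The series for $\arcsin^2$ gives $y^2=\sum_{k\ge1}a_k\sin^{2k}\pi y$ for $|y|\le1/2$, with $a_k>0$ and $a_1=\pi^{-2}$. Let $\pi_*$ be its $r$th partial sum. Then $y^2-\pi_*(y)$ is positive for $y\ne0$ and has a zero of exact order $2r+2$ at the origin.

The function $\delta_l^{-2}f_{2J}(\delta_ly)-\beta y^2$ tends to zero locally with all derivatives. Hence the coefficients of $\pi_l-\beta\pi_*$ tend to zero.

When $\langle y\rangle\ge1/(P\delta_l)$, the $\sin2\pi y$ term of $\pi_l$ has modulus at most
$$\frac{|f_{2J}'(0)|}{\pi\delta_l}|\sin\pi y|\le\big(\tfrac12+o(1)\big)\frac{\beta}{\pi^2}\sin^2\pi y.$$
The other terms sum to at least $(1-o(1))\beta\pi^{-2}\sin^2\pi y$. This proves item 1.

Let $Y$ be a large constant. For $\langle x\rangle\ge Y/K$, item 2 follows from item 1 and $f_{l-1}=O(\delta_{l-1}^2)$. For $|t|\ge Y/K$, item 3 follows likewise from (2), using $\rho\lesssim\min(1,t+t_0)$ and $t+t_0\ge1/P$.

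Finally, for $l_0<l\le2J$, the function
$$\delta_{l-1}^{-2}(f_l-f_{l-1})(\delta_{l-1}y)-\beta\big(y^2-\pi_*(y)\big)$$
tends to zero with all derivatives on $|y|\le Y$, and it vanishes at zero to order at least $2r+2$. It is thus $o(y^{2r+2})$ uniformly, which gives the remaining ranges. ∎

We have obtained
$$f(t)=\rho(t)f_{l_0}(t)+\sum_{l_0<l<2J}\rho(t)G_l(t/\delta_l)+g(t)+P^{-4}\gamma(t).\tag{6}$$
The function $g$ is a sum of $O(1)$ exponentials with bounded coefficients. Its nonzero exponents are $O(K)$ and have real parts between two negative constants.

### C. Two coprime periods

Coprime cycle lengths are the classical source of late zeros in powers of non-negative matrices [12]. We use them here to reproduce a prescribed impulse response exactly.

**Theorem 1.** *Fix $\kappa,\epsilon>0$. For the poles (1) and all sufficiently small $\theta$, we have $W\le N^{2/3+\epsilon}$.*

*Proof.* Write $t=j/P$ with $j\ge j_1$, and take $b=K^6$. Call a positive function *slow* if it changes by a bounded factor when its arguments move by $O(1/b)$. Sums and products of slow functions are slow. Condition (b) holds, for a suitable fixed $\alpha$, whenever
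$$F\asymp\min(1,\tau+\tau_0)F_1+F_2,\tag{7}$$
where $\tau_0\ge0$, $F_1$ is slow, and $F_2\gtrsim P^{-6}$ is constant.

We use the two windows
$$V(\eta)=(\cos\pi\eta)^{2K^5},\qquad U(\eta)=V(\eta)\,v(\eta)^{\lceil200\log P\rceil},$$
where $v(\eta)=2e^{-\eta/2}-e^{-\eta}$. The window $U$ is used only for $\eta\ge-3/4$. There $0<v\le\min(1,2e^{-\eta/2})$ and $v'/v$ is bounded, and $v<0.96$ for $\eta\ge1/2$. Also $V\le e^{-K}$ when $\langle\eta\rangle\ge K^{-2}$. Consequently,
$$U(0)=1,\qquad 0\le U\le V\le1,\qquad U\le P^{-8}e^{-2\eta}\ \text{ for }|\eta|\ge K^{-2}.\tag{8}$$
Since $\Theta(y)\lesssim P^{-8}$ for $|y|\lesssim K^{-2}$, Lemma 3 gives
$$V(\eta)G_l(\eta)=O(P^{-8}),\qquad U(\eta)g(\eta)=O(P^{-8}e^{-2\eta}).\tag{9}$$

Each of the bounded functions $\Theta$, $G_l$, $V$ and $e^{2\eta}U$ becomes slow after adding $P^{-8}$. For the last two, note that $|V'/V|\lesssim K^5$ where $|\cos\pi\eta|\ge1/2$, and that $V$ is exponentially small elsewhere. These additions are absorbed by $F_2$ in (7).

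To realize a sequence $\phi_j$ *along $m$*, we check two things. First, it vanishes when $m\mid j$. Second, on each other residue class, $e^{ct}\phi_j$ has the form in Lemma 2. Here $c\in\{0,2\}$ and the list of exponents are common to all classes, $T=P/m$, and $\tau$ is $t$ minus its first value on the class. Then (P2) and (P4) give $N^\star(\phi)\le mRb^{11}$.

Condition (a) holds for every function to which we apply Lemma 2 below. Each has $O(K^5\log K)$ terms, exponents $O(K^5)$ and coefficients $P^{O(1)}$, and its nonconstant terms decay at least at a fixed rate.

*Step 1: the shortest scale.* By Lemma 3, the bracket in
$$\phi^0_j=\rho(t)\big[f_{l_0}(t)-P^{-3}\mathbf 1_{p\nmid j}\big]$$
is non-negative. It has period $pK^{l_0}$, and the samples of $\rho$ have a two-state positive realization. Hence $N^\star(\phi^0)\le2pK^{l_0}$.

*Step 2: the intermediate scales.* Let $l_0<l<2J$, and write
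$$x=\frac{j}{pK^l}=\xi+\eta,\qquad \xi\in K^{-l}\mathbb Z,\quad \eta\in p^{-1}\mathbb Z.$$
Modulo one, $\eta$ depends only on $j\bmod p$ and vanishes exactly when $p\mid j$. The same holds for $\xi$ with $K^l$ in place of $p$. Define
$$\begin{aligned}
\phi^l_j&=\rho(t)\big[(1-V(\eta))G_l(x)+V(\eta)G_l(\eta)\big]+P^{-6}e^{-2t}\mathbf 1_{p\nmid j},\\
\chi^l_j&=\rho(t)V(\eta)\big[G_l(x)-G_l(\eta)\big]+P^{-6}e^{-2t}\mathbf 1_{K^l\nmid j}.
\end{aligned}$$
The first vanishes when $p\mid j$, and the second when $K^l\mid j$.

On a nonzero class modulo $p$, hold $\eta$ fixed. On a nonzero class modulo $K^l$, hold $\xi$ fixed and substitute $\eta=x-\xi$. Treating $t$ and $x$ as independent real variables, (9) gives
$$\begin{aligned}
e^{2t}\phi^l&\asymp e^{2t}\rho(t)(1-V(\eta))G_l(x)+P^{-6},\\
e^{2t}\chi^l&\asymp e^{2t}\rho(t)V(x-\xi)G_l(x)+P^{-6}.
\end{aligned}$$
Both have the form (7). Take $R=K^{2J-l}\le K^{J-31}$. The respective values $T=q$ and $T=pR$ exceed $2R^2b^5$. So $\phi^l$ is realized along $p$ and $\chi^l$ along $K^l$, each with at most $qb^{11}$ states.

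*Step 3: the longest scale.* Consider all representations $t=\xi+\eta$ with
$$\xi\in q^{-1}\mathbb Z,\quad \eta\in p^{-1}\mathbb Z,\quad \xi\ge-\tfrac12,\quad \eta\ge-\tfrac34.$$
Since $t>-1/4$, they form a nonempty finite chain under $(\xi,\eta)\mapsto(\xi-1,\eta+1)$. Its first element $(\xi',\eta')$ has $\eta'<1/4$, and its last element $(\xi'',\eta'')$ has $\xi''<1/2$. Put
$$X(\xi,\eta)=U(\eta)\big[g(\xi+\eta)-g(\eta)\big]+P^{-4}e^{-2\eta}\gamma(\xi).$$
With sums over $l_0<l<2J$, define
$$\begin{aligned}
\phi_j&=g(t)+P^{-4}\gamma(t)-X(\xi',\eta')+\Big(P^{-3}\rho(t)-\sum\nolimits_lP^{-6}e^{-2t}\Big)\mathbf 1_{p\nmid j},\\
\chi_j&=X(\xi'',\eta'')-\sum\nolimits_lP^{-6}e^{-2t}\mathbf 1_{K^l\nmid j},\\
\psi_j&=X(\xi',\eta')-X(\xi'',\eta'').
\end{aligned}$$
By (6), the sequences defined in Steps 1–3 sum exactly to $f(j/P)$.

If $p\mid j$, then $\eta'=0$ and $\phi_j=0$. On any other class modulo $p$, the number $\eta'$ is fixed, $1-U(\eta')\ge\sin^2\pi\eta'\ge1/P$, and
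$$\phi=(1-U(\eta'))g(t)+P^{-3}\rho(t)+O(P^{-4})\asymp(1-U(\eta'))g(t)+P^{-3}.$$
The last estimate uses $\rho\asymp1$ for $|t|\le1/10$ and $g\gtrsim1/P$ elsewhere. Thus $\phi$ is realized along $p$ with $R=1$.

If $q\mid j$, then $\xi''=0$ and $\chi_j=0$. On any other class modulo $q$, the number $\xi''$ is fixed and $\gamma(\xi'')\gtrsim q^{-2}\ge P^{-4/3}$. By (9), with $\eta=t-\xi''$,
$$e^{2t}\chi\asymp e^{2\eta}U(\eta)g(t)+P^{-4}\gamma(\xi'').$$
Thus $\chi$ is realized along $q$ with $R=1$.

*Step 4: the remainder.* Telescoping along the chain gives
$$\psi_j=\sum_{\substack{\xi+\eta=t\\ \xi\ge1/2,\ \eta\ge-3/4}}Z(\xi,\eta),\qquad Z=X(\xi,\eta)-X(\xi-1,\eta+1).\tag{10}$$
Write $g(t)=\sum_\nu c_\nu e^{s_\nu t}$ and $U_0=U+P^{-6}e^{-2\eta}$. Then
$$Z=g(\xi)U_0(\eta)+\sum_\nu c_\nu e^{s_\nu\xi}E_\nu(\eta)+E(\eta)+\Gamma(\xi)e^{-2\eta},$$
where
$$\begin{aligned}
E_\nu&=U(\eta)(e^{s_\nu\eta}-1)-U(\eta+1)e^{s_\nu\eta},\\
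E&=U(\eta+1)g(\eta+1)-U(\eta)g(\eta),\\
\Gamma&=P^{-4}\big[\gamma(\xi)-e^{-2}\gamma(\xi-1)\big]-P^{-6}g(\xi).
\end{aligned}$$
For $\xi\ge1/2$ we have $g\asymp1$ and $\gamma(\xi-1)\le e\gamma(\xi)$, so $\Gamma\asymp P^{-4}$. By (8), (9) and $s_\nu=O(K)$, both $E_\nu$ and $E$ are $O(U_0/K)$.

Taking real and imaginary parts, we can write the two middle terms as $\sum_{i=1}^{m}y_i(\xi)z_i(\eta)$, with $m=O(1)$, $y_i=O(K^{-1/2})$ and $z_i=O(K^{-1/2}U_0)$. Therefore
$$Z=\frac1{2m}\sum_{i,\pm}(g\pm my_i)(\xi)\,(U_0\pm z_i)(\eta)+\Gamma(\xi)e^{-2\eta}.$$
The factors in $\xi$ are admissible. So are the factors in $\eta$, after multiplication by $e^{2\eta}$.

Since $j=p(q\xi)+q(p\eta)$, each product contributes to (10) a convolution of two sequences with spacings $p$ and $q$. This convolution starts at an index at most $-P/4+p+q\le j_1$. Lemma 2 with $R=1$, together with (P1), (P2) and (P4), gives $N^\star(\psi)\lesssim(p+q)b^{11}$.

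Adding all the pieces, $N^\star(\hat h)\lesssim qK^{66}\asymp N^{2/3+22/J}$. Choose $J>22/\epsilon$ and apply Proposition 2. ∎

## V. A lower bound above the square root

We now regard a positive realization as a Markov chain. Trajectories with few short cycles cannot make the output rise quickly after its zero. Trajectories with many short cycles leave periodic gaps, which a sum over roots of unity detects.

The first lemma is a resolvent relative of the polygon argument of Dmitriev and Dynkin [13], with a gain of $\ell$ when short returns are excluded.

**Lemma 4.** *Let $Q$ be a substochastic matrix with at most $d$ states, and let $1\le\ell\le d$. Suppose each state either (i) returns to itself within $\ell$ steps with probability at most $1/2$, or (ii) has row sum at most $1-\ell/d^2$. Then, with $c=10^{-3}$,*
$$\|(I-e^{\mathrm i\vartheta}Q)^{-1}\|\lesssim\frac{d}{\ell|\vartheta|},\qquad0<|\vartheta|\le c/d.$$

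*Proof.* Put $\delta=c\ell/d$, so that $\ell|\vartheta|\le\delta$. Given $\|x\|=1$, let $\varepsilon=\|x-e^{\mathrm i\vartheta}Qx\|$. We must show $\varepsilon\gtrsim\delta|\vartheta|$, and may assume $\varepsilon\le c|\vartheta|$ and $x(v_0)=1$ for some state $v_0$.

Run the chain $X_k$ from $v_0$, set $x=0$ after it dies, and let $Y_k=e^{\mathrm ik\vartheta}x(X_k)$. The conditional drift of $Y$ is at most $\varepsilon$ per step. For stopping times $0=\sigma_0\le\sigma_1\le\dots\le2/|\vartheta|$, expanding the squares and using $|Y_k|\le|Y_0|=1$ gives
$$\sum_i\mathbb E|Y_{\sigma_{i+1}}-Y_{\sigma_i}|^2\le4\varepsilon/|\vartheta|.\tag{11}$$

Let $\mathcal N_v=\{v':|x(v')-x(v)|\le2\delta\}$, and call $v$ *crowded* if $|\mathcal N_v|>\ell/8$. A maximal set of crowded points at mutual distances above $4\delta$ has at most $8d/\ell$ elements. Hence the set $\mathcal B$ of real numbers within $2\delta$ of some $\operatorname{Im}x(v)$, with $v$ crowded, has measure at most $96c<1/10$. Define the 1-Lipschitz function
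$$\varphi(x)=\int_0^{\operatorname{Im}x}\mathbf 1_{\mathbb R\setminus\mathcal B}.$$

Divide time into stages. A stage from a crowded state is one step. A stage from any other state $v$ lasts until the chain leaves $\mathcal N_v$ or makes $\ell$ steps. Start no new stage once the time reaches $1/|\vartheta|$ or $|x|<1/2$.

Write $\Delta$ for increments over a stage. Since $|\Delta Y|\ge|\Delta x|-\delta$, the inequality $|\Delta x|>2\delta$ implies $|\Delta Y|>\delta$ and $|\Delta x|\le2|\Delta Y|^2/\delta$. Thus $|\Delta\varphi|\le2|\Delta Y|^2/\delta$ from a crowded state, and $|\Delta\varphi|\le2\delta+2|\Delta Y|^2/\delta$ otherwise.

In the second case, let $\pi_1$ be the probability of leaving $\mathcal N_v$, death included, and let $\pi_2$ be the probability of death. The expected duration is at least $\ell(1-\pi_1)$. Each state of type (i) contributes at most two steps in expectation. Those of type (ii) contribute at most $\pi_2d^2/\ell$ in total. Hence $\pi_1+\pi_2d^2/\ell^2\ge3/4$, and conditionally on the start of the stage,
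$$\mathbb E|\Delta Y|^2\ge\max(\delta^2\pi_1,\pi_2/4)\gtrsim\delta^2.$$

So $\mathbb E|\Delta\varphi|\lesssim\mathbb E|\Delta Y|^2/\delta$ in every stage. At the final time $\sigma$, (11) gives $\mathbb E|\varphi(x(X_\sigma))|\lesssim\varepsilon/(\delta|\vartheta|)$.

On the other hand, (11) shows that $|Y_\sigma-1|\le1/10$ with probability at least $1/2$. On that event $1\le\sigma|\vartheta|\le1+\delta$, so $|\varphi(x(X_\sigma))|\ge\sin1-1/5$. The claim follows. ∎

For the rest of the section, fix $0<\epsilon<1/100$ and put
$$d=\lfloor N^{4/7-3\epsilon}\rfloor,\qquad\ell=\lfloor\sqrt d/\log N\rfloor,\qquad w=N^{1-2\epsilon}\ell/d.$$

The next lemma plays the role of the steepest increase property of phase-type densities [14]. Its Fourier step follows the usual proof of rates in the Katznelson–Tzafriri theorem [15].

**Lemma 5.** *Let $Q$ satisfy the hypotheses of Lemma 4 and $\|Q\|\le1-1/N$. Let $\psi_k=\mathbf pQ^k\mathbf s$, where $\mathbf p$ is a probability row vector and $0\le\mathbf s\le1$. Then*
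$$\frac1w\sum_{w\le j\le2w}\psi_{M+j}\lesssim\max_{0\le j\le dN^\epsilon}\psi_{M+j}+N^{-10}.$$

*Proof.* Set $n=\lceil20/\epsilon\rceil$, $m=\lfloor dN^{\epsilon/2}\rfloor$, $T=\lfloor M/(2n)\rfloor$ and $\varpi(z)=\big(m^{-1}\sum_{k<m}z^k\big)^n$. For integers $0\le s\le2w$, let $G_s=\varpi(Q)Q^{T+s}$. Then
$$G_s-G_0=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm iT\vartheta}\varpi(e^{-\mathrm i\vartheta})(e^{-\mathrm is\vartheta}-1)(I-e^{\mathrm i\vartheta}Q)^{-1}d\vartheta.$$
Let $\chi$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. With $w_1=wN^\epsilon$, split the integral using three weights.

- The weight $\chi(w_1\vartheta)$ gives $\sum_{k\ge0}\nu_kQ^k$. Here $\nu$ is a probability sequence convolved with the difference of two translates, $s$ apart, of a Schwartz kernel of width $w_1$. Its norm is $O(s/w_1)=O(N^{-\epsilon})$.
- On the support of $\chi(d\vartheta/c)-\chi(w_1\vartheta)$, Lemma 4 bounds the resolvent by $O(N^{1-\epsilon})$. The $n$th derivative of the integrand without $e^{-\mathrm iT\vartheta}$ is therefore $O(N^{(1-\epsilon)(n+1)})$. Integrating by parts $n$ times gives $O(N^{1-n\epsilon})$.
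- On the support of $1-\chi(d\vartheta/c)$, we have $|\varpi|\lesssim N^{-10}$, and the resolvent has norm at most $N$.

Hence the entrywise positive part $E$ of $G_s-G_0$ satisfies $\|E\|\lesssim N^{-\epsilon}$. Since $E\le G_s\le G_0+E$, and $G_0$ commutes with $G_s$,
$$G_s^n\le\sum_{i<n}E^iG_0G_s^{n-1-i}+E^n\le nG_0G_s^{n-1}+E^n.$$
Multiplying by $Q^{M+s-n(T+s)}$ gives
$$\mathbf p\,\varpi(Q)^nQ^{M+s}\mathbf s\le n\,\mathbf p\,\varpi(Q)^nQ^M\mathbf s+O(N^{-10}).$$
The coefficients of $\varpi^n$ are non-negative and sum to one, and its degree is at most $dN^\epsilon\le w$. Summing over $s$ proves the lemma. ∎

**Theorem 2.** *Fix $\kappa>0$ and $0<\epsilon<1/100$. For the poles (1) and all sufficiently small $\theta$, we have $N^\star(\hat h)>N^{4/7-3\epsilon}$.*

*Proof.* Suppose $\hat h$ has a positive realization with at most $d$ states. Call a quantity *negligible* if it is $O(N^{-k})$ for every fixed $k$.

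*Step 1: a Markov chain.* Delete the states that lie on no input–output walk. Then $A^k$ is bounded, because $\hat h$ is, and $y=C(I-e^{-1/N}A)^{-1}$ is positive. Define transition, stopping and initial probabilities by
$$\Pi_{vv'}=e^{-1/N}[A]_{v'v}\frac{y_{v'}}{y_v},\qquad \mathbf s_v=\frac{[C]_v}{y_v},\qquad\mathbf p_v=\frac{[B]_vy_v}{yB}.$$
The number $\tau$ of steps before stopping has distribution $\mu_k=e^{-k/N}\hat h_k/(yB)$, where $yB\asymp N$. By (2),
$$\mu_{M+j}\asymp j(j-1)/N^3,\qquad0\le j\le2w.\tag{12}$$

*Step 2: separating the short cycles.* Let $r_{v,q}$ be the probability that the first return to $v$ takes $q$ steps. Call $v$ *short* if $\sum_{q\le\ell}r_{v,q}\ge1/2$.

Cut the trajectory into blocks. A block from a short state ends at the first return to that state or after $\ell$ steps. A block from any other state is one step. Stopping also ends a block. Mark each returning block from a short state independently with probability $1/2$. The unmarked blocks form the *skeleton*.

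Given the skeleton, the runs of marked blocks preceding its blocks are independent. Before a block from a short state $v$, the total length of the run has generating function
$$\frac{1-R_v(1)}{1-R_v(z)},\qquad R_v(z)=\frac12\sum_{q\le\ell}r_{v,q}z^q.$$
Let $n$ count the skeleton blocks from short states, and let $n_q$ be the sum of $r_{v,q}$ over them. Using $1/(1+x)\le e^{-x/2}$ on $[0,1]$, we obtain
$$\big|\mathbb E[e^{\mathrm i\vartheta\tau}\mid\text{skeleton}]\big|\le\exp\Big(-\frac14\sum_{q\le\ell}n_q(1-\cos q\vartheta)\Big).\tag{13}$$

Put $n_*=\ell^2\log^3N$, and suppose $n\ge n_*$. Then $\Sigma=\sum_qn_q\ge n_*/2$. Call an integer $q'$ *common* if $\sum_{q:\,q'\nmid q}n_q<\Sigma/\log_2N$.

Any collection of at most $\log_2N$ common integers divides a single $q\le\ell$ with $n_q>0$. A least common multiple at least doubles whenever it increases, so all common integers divide one such $q$. Let $\mathcal E_q$ be the event that $n\ge n_*$ and $q$ is the least such choice. It depends only on the skeleton. Then
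$$\mu=\mu^0+\sum_{q\le\ell}\mu^q,\qquad\mu_k^q=\Pr(\tau=k,\mathcal E_q),\quad\mu^0_k=\Pr(\tau=k,\ n<n_*).$$

*Step 3: few short cycles.* Each run of marked blocks has a geometric number of members, with mean at most one. So on $n<n_*$, outside an event of negligible probability, there are at most $3n_*$ marked blocks. The trajectory then takes at most $4n_*\ell\le d^2/\ell$ steps from short states.

Obtain $Q$ from $\Pi$ by multiplying the rows of short states by $1-\ell/d^2$, and the other rows by $1-1/N$. Since $\ell/d^2\ge1/N$, Lemma 5 applies to $\psi_k=\mathbf pQ^k\mathbf s\le\mu_k$.

A trajectory as above, of length at most $2M$, keeps a fixed positive fraction of its probability under $Q$. Hence $\mu_k^0\lesssim\psi_k+N^{-10}$ for $k\le2M$. Lemma 5 and (12) give
$$\sum_{w\le j\le2w}\mu^0_{M+j}\lesssim w\,d^2N^{2\epsilon-3}.\tag{14}$$

*Step 4: many short cycles.* Fix a nonzero smooth function $\omega\ge0$ supported in $[1,2]$. Define
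$$\Lambda(\phi)=\sum_\zeta\sum_j\omega(j/w)\zeta^j\phi_{M+j},$$
where $\zeta$ runs over all roots of unity of order at most $\ell$.

We claim that $\Lambda(\mu^q)$ is negligible. The terms with $\zeta^q=1$ sum to $q\sum_{q\mid j}\omega(j/w)\mu^q_{M+j}$. This is zero by Lemma 1, because $n_q>0$ on $\mathcal E_q$ and $2d\ell\le M$.

If $\zeta^q\ne1$, the order $q'$ of $\zeta$ is not common on $\mathcal E_q$. For $|\vartheta-\arg\zeta|\le\ell^{-2}$, every $k\le\ell$ with $q'\nmid k$ satisfies $1-\cos k\vartheta\ge\ell^{-2}$. The sum in (13) is then $\gtrsim\log^2N$, so $\mathbb E[e^{\mathrm i\vartheta\tau};\mathcal E_q]$ is negligible. Now write $\omega(j/w)=\int\hat\omega(\xi)e^{\mathrm i\xi j/w}d\xi$. This estimate covers $|\xi|\le w/\ell^2$, and the remaining integral is negligible because $w/\ell^2\ge N^{1/7}$. The claim follows.

*Step 5: comparison.* In $\Lambda(\mu)$, the term $\zeta=1$ is $\asymp w^3/N^3$ by (12). The other terms are negligible by repeated summation by parts. Indeed, the $k$th differences of $\omega(j/w)\mu_{M+j}$ are $O(w^{-k})$, while $|1-\zeta|\gtrsim1/\ell$.

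Möbius inversion gives, for $1\le j\le N$,
$$\Big|\sum_\zeta\zeta^j\Big|\le\sum_{k\mid j}k\lfloor\ell/k\rfloor\lesssim\ell N^\epsilon,$$
by the divisor bound. Combining this with (14) and Step 4,
$$w^3N^{-3}\lesssim|\Lambda(\mu^0)|\lesssim\ell\,w\,d^2N^{3\epsilon-3}.$$
Substituting $w$ and $\ell$ yields $d^{7/2}\gtrsim N^{2-7\epsilon}/\log N$. This contradicts $d^{7/2}\le N^{2-21\epsilon/2}$. ∎

Proposition 2 and the two theorems give the following.

**Corollary 1.** *Fix $\kappa,\epsilon>0$. For the poles (1) and all sufficiently small $\theta$,*
$$N^{4/7-\epsilon}\le W\le N^{2/3+\epsilon}.$$
*Moreover, every minimal positive realization of $\hat h$ is both unreachable and unobservable.*

## VI. Conclusion

For third-order systems with poles $1$ and $e^{(-\kappa\pm\mathrm i)\theta}$, with $\kappa$ fixed and $\theta$ small, the Markov dimension is the exact worst case among cone-generated realizations (Proposition 2). Unrestricted positive realizations save a power of that dimension for every externally positive numerator (Theorem 1), but in the worst case they cannot reach its square root (Theorem 2). These results are asymptotic, and the construction has large constants. We have not determined where the true growth exponent lies between $4/7$ and $2/3$.
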